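\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\impl}{\supset}
\newcommand{\seq}[2]{#1\Rightarrow #2}
\newcommand{\sol}[2]{\mathcal S(\seq{#1}{#2})}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\twoexp}{\textsf{2EXPTIME}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{Decidable and Undecidable Comparisons of Solution Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution space of a formula of intuitionistic implicational logic
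contains all its long normal proofs, and it has a finitary representation.
We ask whether two solution spaces can be compared effectively.

Our main result is that it is undecidable whether two formulas have the same
number of long normal proofs at every depth. This holds for formulas of
order~3 over 18 atoms, whereas the problem is decidable up to order~2. It is
also undecidable, again at order~3, whether one formula has at most as many
long normal proofs as another at every size, where size is the number of
variable occurrences. For equality at every size we prove
Ackermann-hardness and leave decidability open. In contrast, it is
decidable whether two solution spaces are isomorphic as trees, with
variables and types erased and the order of arguments kept. This last
problem is \twoexp-complete.
\end{abstract}

\section{Introduction}\label{sec:intro}

Any two theorems of a logic are equivalent, and yet their proofs may have
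little in common. To see the difference, one has to look at all the proofs
of a formula together. For intuitionistic implication, Esp\'{\i}rito Santo,
Matthes and Pinto \cite{EMP13} collect them in one coinductive lambda-term,
the \emph{solution space}, and they show that this term is the meaning of a
finite expression. For Horn formulas, ordinary fixed points suffice. In
general, the search returns to an earlier goal with more copies of the same
hypotheses, and their operation of \emph{co-contraction} supplies the
additional alternatives.

A finite representation invites decision problems, and the classical ones
all have positive answers. Existence of a proof is PSPACE-complete
\cite{Statman}, and so is existence of infinitely many normal proofs
\cite{Hirokawa}. The number of normal proofs is computed by the algorithm of
Ben-Yelles \cite{BenYelles,Hindley}, and it can be read off the finitary
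representation \cite{EMP19}. But this number does not distinguish between
two formulas with infinitely many proofs. For these, one has to count by
depth or by size, or else compare the search trees themselves. In this paper
we study these three comparisons.

Our main result is that no algorithm decides whether two formulas have the
same number of long normal proofs at every depth
(Theorem~\ref{thm:depth}). In the language of types: it is undecidable
whether there is a depth-preserving bijection between the long normal
inhabitants of two simple types. The input consists of two propositional
formulas and nothing else, and no term is ever reduced. The problem is
decidable up to order~2, which is the Horn case, and undecidable from
order~3 on. Thus it becomes undecidable at the first order at which
co-contraction is needed.

For counting by size, that is, by the number of variable occurrences, we show
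that the existence of a size-preserving injection is undecidable at order~3
(Theorem~\ref{thm:size}). For the existence of a size-preserving bijection
we obtain less: there is no primitive recursive decision procedure
(Theorem~\ref{thm:ack}), but we do not know whether there is one at all.

The finest of the three comparisons is decidable. If the search trees of two
formulas of any order are not isomorphic, then they differ within doubly
exponential depth, and the isomorphism problem is \twoexp-complete
(Theorem~\ref{thm:iso}). Here an isomorphism ignores variables and types,
may permute alternatives, and respects the order of arguments.

All these results come from reading the multiplicities of hypotheses as
counters. Such counters look too weak for undecidability. They never
decrease, and the number of proofs of a given depth or size is a polynomial
in them. A polynomial that vanishes at all positive integers also vanishes
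at zero, so it cannot serve as a zero test. We get around this in two ways.
For depth, we use tests that are correct in the upper half of a proof, and
we cancel the contribution of the lower half. For size, we replace the test
by a linear recurrence whose solution is bounded unless a parameter
vanishes, in which case it grows logarithmically.

\medskip
Section~\ref{sec:background} recalls solution spaces and defines the numbers
to be compared. Section~\ref{sec:depth} treats depth, first in the Horn case
and then in general. Section~\ref{sec:size} treats size, and
Section~\ref{sec:iso} isomorphism. These three sections are independent of
each other. Related work and open problems are discussed in
Section~\ref{sec:conclusion}.

\section{Background}\label{sec:background}

Formulas (or types) are built from atoms $p,q,\ldots$ by the implication
$\impl$, which associates to the right. Every formula has the form
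$A_1\impl\cdots\impl A_k\impl p$, abbreviated $\vec A\impl p$; we call $p$
its \emph{target} and the $A_i$ its \emph{arguments}. Its \emph{order} is
$0$ if $k=0$, and otherwise one more than the largest order of an argument.
So a formula has order at most~2 exactly when its arguments are Horn
clauses.

A context $\Gamma$ is a finite list of declarations $x:A$ of distinct
variables. Several variables may have the same type. Terms are typed by the
rules
\[
\frac{\Gamma,x:A\vdash t:B}{\Gamma\vdash\lambda x^A.t:A\impl B}
\qquad\qquad
\frac{(y:B_1\impl\cdots\impl B_k\impl p)\in\Gamma\qquad
      \Gamma\vdash t_j:B_j\quad(1\le j\le k)}
     {\Gamma\vdash y\tuple{t_1,\ldots,t_k}:p}\;.
\]
A \emph{proof} of the sequent $\seq\Gamma A$ is a finite term $t$ with
$\Gamma\vdash t:A$, taken up to renaming of bound variables. These are the
$\eta$-long $\beta$-normal inhabitants. Reading terms and rules
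coinductively gives the possibly infinite \emph{solutions}. They are the
members of the solution space, defined corecursively in \cite{EMP13} by
\[
\sol\Gamma{\vec A\impl p}\;=\;\lambda\vec x:\vec A.
\sum_{(y:\vec B\impl p)\in\Delta}y\tuple{\sol\Delta{B_j}}_j,
\qquad\text{where }\Delta=\Gamma,\vec x:\vec A.
\]

The abstractions involve no choice. We therefore identify
$\seq\Gamma{\vec A\impl p}$ with the atomic sequent $\seq\Delta p$, and a
formula $A$ with the sequent $\seq{}A$. In particular, $\seq\Gamma p$ stands
for the formula whose arguments are the types in $\Gamma$ and whose target
is $p$. An \emph{alternative} of $\sigma=(\seq\Gamma p)$ is a declaration
$y:B_1\impl\cdots\impl B_k\impl p$ in $\Gamma$. Its \emph{arity} is $k_y=k$,
and its \emph{premises} are the sequents $\sigma_{y,j}=(\seq\Gamma{B_j})$.

\begin{definition}
The \emph{size} and the \emph{depth} of $\lambda x^A.t$ are those of $t$.
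The size of $y\tuple{t_1,\ldots,t_k}$ is one plus the sum of the sizes of
the $t_j$. Its depth is one plus the maximum of their depths, with
$\max\emptyset=0$.

The only \emph{partial proof} of $\sigma$ of level $0$ is a hole. A partial
proof of level $n+1$ is an alternative of $\sigma$ together with a partial
proof of level $n$ of each of its premises. We write
\begin{itemize}
\item $d_n(\sigma)$ for the number of proofs of $\sigma$ of depth at most $n$,
\item $e_n(\sigma)$ for the number of partial proofs of $\sigma$ of level $n$,
\item $s_n(\sigma)$ for the number of proofs of $\sigma$ of size exactly $n$.
\end{itemize}
\end{definition}

The number $e_n$ is the coinductive counterpart of $d_n$. If every sequent
met in the search is provable, it is the number of solutions that can be
told apart by observation to depth $n$.

\begin{lemma}[Counting equations]\label{lem:count}
We have $d_0(\sigma)=s_0(\sigma)=0$, $e_0(\sigma)=1$, and
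\begin{gather*}
d_{n+1}(\sigma)=\sum_y\prod_{j=1}^{k_y}d_n(\sigma_{y,j}),\qquad
e_{n+1}(\sigma)=\sum_y\prod_{j=1}^{k_y}e_n(\sigma_{y,j}),\\
s_{n+1}(\sigma)=\sum_y\ \sum_{n_1+\cdots+n_{k_y}=n}\
\prod_{j=1}^{k_y}s_{n_j}(\sigma_{y,j}),
\end{gather*}
where $y$ ranges over the alternatives of $\sigma$.
\end{lemma}
\begin{proof}
A proof of an atomic sequent consists of a head variable and of
independently chosen proofs of its premises. Different choices give
different terms. The same holds for partial proofs.
\end{proof}

All these numbers are therefore finite and computable. A statement that
compares them for all $n$ is $\Pi^0_1$, and one that compares them for all
large $n$ is $\Sigma^0_2$.

\begin{example}\label{ex:two}
Let $A=((p\impl p)\impl p)\impl p$. Its proofs are the terms
\[
\lambda f.f\tuple{\lambda x_1.f\tuple{\cdots f\tuple{\lambda x_j.x_i}\cdots}}
\qquad(1\le i\le j).
\]
There are $j$ proofs of depth and size $j+1$, because the hypothesis $p$ has
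been introduced $j$ times. Now let
$B=(p\impl p)\impl(q\impl p)\impl(q\impl q)\impl q\impl p$. Its proofs are
$\lambda fghx.f^a\tuple{g\tuple{h^b\tuple x}}$ with $a,b\ge0$, and again $j$
of them have depth and size $j+1$. Thus $d_n(A)=d_n(B)$ and $s_n(A)=s_n(B)$
for all $n$, although the number of alternatives is unbounded in the search
for $A$ and always two in the search for $B$.
\end{example}

\section{Comparison by depth}\label{sec:depth}

We first recall why the Horn case is decidable. We then show that formulas
of order~3 express polynomial recurrences with shifted arguments, and that
these recurrences simulate cellular automata.

\subsection{The Horn case}

The following is the usual application of Hilbert's basis theorem to
polynomial recurrences; see for instance \cite{BDSW}.

\begin{proposition}\label{prop:horn}
For formulas $A,B$ of order at most~2, it is decidable whether
$d_n(A)=d_n(B)$ for all $n$. The same holds for $e_n$.
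\end{proposition}
\begin{proof}
The contexts do not grow during the two searches, so only finitely many
sequents occur. By Lemma~\ref{lem:count}, the vector of their numbers $d_n$
is $P^n(\vec0)$ for a polynomial map $P$, and
$d_n(A)-d_n(B)=g(P^n(\vec0))$ for a linear form $g$. By the basis theorem,
there is an $n$ such that $g\circ P^n$ lies in the ideal generated over
$\QQ$ by the $g\circ P^j$ with $j<n$. We can find such an $n$, since ideal
membership is decidable. This ideal is then closed under composition with
$P$, so it contains every $g\circ P^j$. It suffices to compare $d_j(A)$ and
$d_j(B)$ for $j<n$. For $e_n$, start from $\vec1$ instead of $\vec0$.
\end{proof}

\subsection{Shift systems}

\begin{definition}
A \emph{shift system} with counters $m=(m_1,\ldots,m_k)$ has finitely many
unknowns. Each unknown $F$ has an initial value $\iota_F\in\ZZ$ and a
polynomial $P_F$ with integer coefficients. The indeterminates of $P_F$ are
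the counters and finitely many symbols $G(m+v)$, where $G$ is an unknown and
$v\in\NN^k$. The system defines functions $F_t:\NN^k\to\ZZ$ by
\[
F_0(m)=\iota_F,\qquad
F_{t+1}(m)=P_F\bigl(m,(G_t(m+v))_{G,v}\bigr).
\]
\end{definition}

Given atoms $c_1,\ldots,c_k$ and $v\in\NN^k$, we write $\vec c^{\,v}\impl q$
for the formula with target $q$ that has $v_l$ arguments $c_l$ for each $l$.
To obtain subtraction, we split each unknown into a positive and a negative
part, as is customary for formal power series \cite{SalomaaSoittola}.

\begin{lemma}[Representation of shift systems]\label{lem:shift}
Given a shift system with $r$ unknowns and $k$ counters, and one of its
unknowns $F$, one can compute formulas $A,B$ of order at most~3 over
$2r+k+2$ atoms such that, for all $t\ge0$,
\[
d_{t+1}(A)-d_{t+1}(B)=e_{t+1}(A)-e_{t+1}(B)=F_t(\vec0).
\]
\end{lemma}
\begin{proof}
The atoms are $o^+$, $o^-$, $c_1,\ldots,c_k$, and $G^+,G^-$ for each unknown
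$G$. For each unknown $G$, take the polynomial
\[
\iota_G+(o^+-o^-)\,(P_G-\iota_G).
\]
In it, replace each counter $m_l$ by $c_l-1$ and each symbol $H(m+v)$ by
$H^+_v-H^-_v$, where $o^\pm$, $c_l$ and $H^\pm_v$ are read as
indeterminates. Write the result as $Q_G^+-Q_G^-$, where both polynomials
have coefficients in $\NN$ and a nonzero constant term. We regard them as
sums of monomials with coefficient one, repetitions allowed.

The context $\Gamma$ has two declarations of type $o^+$, one of type $o^-$,
and one of each type $c_l$. It also has one declaration for each summand of
each $Q_G^\pm$. The type of this declaration has target $G^\pm$ and one
argument for each factor of the summand. The argument for a factor $o^\pm$
or $c_l$ is that atom, and the argument for a factor $H^\pm_v$ is
$\vec c^{\,v}\impl H^\pm$. All these types have order at most~2.

Let $\Gamma_m$ extend $\Gamma$ by $m_l$ further declarations of type $c_l$,
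for each $l$, and put
\[
\widehat G_n(m)=d_n(\seq{\Gamma_m}{G^+})-d_n(\seq{\Gamma_m}{G^-}).
\]
By Lemma~\ref{lem:count}, $d_{n+1}(\seq{\Gamma_m}{G^\pm})$ is the value of
$Q_G^\pm$ under the assignment
\[
o^\pm\mapsto d_n(\seq{\Gamma_m}{o^\pm}),\qquad
c_l\mapsto d_n(\seq{\Gamma_m}{c_l}),\qquad
H^\pm_v\mapsto d_n(\seq{\Gamma_{m+v}}{H^\pm}).
\]
For $n=0$, the values of $o^+$ and $o^-$ agree, so
$\widehat G_1(m)=\iota_G$. For $n\ge1$, the values of $o^+$, $o^-$ and $c_l$
are $2$, $1$ and $m_l+1$, so
\[
\widehat G_{n+1}(m)=P_G\bigl(m,(\widehat H_n(m+v))_{H,v}\bigr).
\]
Hence $\widehat G_{t+1}=G_t$ for all $t$ and $G$. The argument is the same
with $e$ in place of $d$. Take for $A$ and $B$ the formulas
$\seq\Gamma{F^+}$ and $\seq\Gamma{F^-}$.
\end{proof}

Notice that every atom is itself a hypothesis in $\Gamma$. All the sequents
met in these searches are thus provable in one step.

\subsection{The full implicational case}

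A \emph{cellular automaton} has a set of states $Q=\{0,\ldots,K\}$ with
$K\ge1$, a rule $f:Q^3\to Q$, and an output map $g:Q\to\{-1,0,1\}$. Its
configurations $a_j:\ZZ\to Q$ are given by $a_0(0)=1$, $a_0(y)=0$ for
$y\ne0$, and
\[
a_{j+1}(y)=f\bigl(a_j(y-1),a_j(y),a_j(y+1)\bigr).
\]

The rule $f$ can be interpolated by a polynomial. The difficulty is the
initial configuration, which is not a polynomial in $y$, whereas every $F_t$
is a polynomial in the counters. However, at distance $h$ from the root of a
proof, only the cells with $|y|\le h$ matter. If $h$ more levels remain
below, there is enough room to build a polynomial that agrees with $a_0$ on
these cells, up to a positive factor. So we start the simulation halfway
between the leaves and the root.

\begin{proposition}[Simulation]\label{prop:ca}
Given a cellular automaton, one can compute formulas $A,B$ of order at
most~3 over 18 atoms with the following properties. For every $j\ge0$, the
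sign of $d_{2j+3}(A)-d_{2j+3}(B)$ is $g(a_j(0))$. For every $n$ not of the
form $2j+3$, $d_n(A)=d_n(B)$. The same holds with $e$ in place of $d$.
\end{proposition}
\begin{proof}
Interpolate $f$ and $g$ by polynomials over $\QQ$, make these homogeneous,
and clear denominators. This gives integers $M,\delta\ge1$ and integer
polynomials $\tilde f,\tilde g$ such that, for $a,b,c\in Q$ and $u\in\ZZ$,
\[
\tilde f(u;ua,ub,uc)=Mu^\delta f(a,b,c),\qquad
\tilde g(u;ua)=Mu^\delta g(a).
\]
Consider the following shift system with two counters $h,x$ and seven
unknowns. An omitted argument is $(h,x)$. The initial value is $1$ for $I$
and $J$, and $0$ for the other unknowns.
\begin{align*}
T_{t+1}&=T_t+1\\
E_{t+1}&=1-E_t\\
I_{t+1}&=(h-T_t)\bigl((T_t+1)^2-(x-h)^2\bigr)\,I_t\\
J_{t+1}&=(h-T_t)\,(T_t+1)^2\,J_t\\
U_{t+1}&=J_t+(T_t-h)\,M\,U_t(h+1,x)^\delta\\
V_{t+1}&=I_t+(T_t-h)\,\tilde f\bigl(U_t(h+1,x);\\
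       &\hspace{9em}V_t(h+1,x),\,V_t(h+1,x+1),\,V_t(h+1,x+2)\bigr)\\
F_{t+1}&=E_t\;\tilde g(U_t;V_t)
\end{align*}
Clearly $T_t=t$ and $E_t=t\bmod2$. Moreover,
\[
I_t=\prod_{i=1}^t(h-i+1)\bigl(i^2-(x-h)^2\bigr),\qquad
J_t=\prod_{i=1}^t(h-i+1)\,i^2 .
\]
It follows that
\begin{align}
&I_t=J_t=0&&\text{if }t>h,\label{eq:late}\\
&I_h=(h!)^3\,a_0(x-h)\quad\text{and}\quad J_h=(h!)^3
  &&\text{if }0\le x\le2h.\label{eq:start}
\end{align}

We prove by induction on $j$ that, for every $h\ge0$, there is an integer
$u_{j,h}>0$ such that
\begin{equation}\label{eq:inv}
U_{h+2j+1}(h,x)=u_{j,h},\qquad
V_{h+2j+1}(h,x)=u_{j,h}\,a_j(x-h)\qquad(0\le x\le2h).
\end{equation}

Case $j=0$. Use the equations with $t=h$. The factor $T_t-h$ is zero, so the
second summands vanish, whatever the values of $U_t$ and $V_t$. By
\eqref{eq:start}, we may take $u_{0,h}=(h!)^3$.

Case $j+1$. Use the equations with $t=h+2j+2$. The first summands vanish by
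\eqref{eq:late}, and $T_t-h=2j+2$. We have $t=(h+1)+2j+1$, and $x$, $x+1$,
$x+2$ lie between $0$ and $2(h+1)$. So the induction hypothesis applies at
$h+1$. With $u=u_{j,h+1}$ and $y=x-h$, it yields
\begin{align*}
U_{t+1}(h,x)&=(2j+2)Mu^\delta,\\
V_{t+1}(h,x)&=(2j+2)\,
  \tilde f\bigl(u;ua_j(y-1),ua_j(y),ua_j(y+1)\bigr)
  =(2j+2)Mu^\delta\,a_{j+1}(y).
\end{align*}
This proves \eqref{eq:inv}.

Taking $h=x=0$ gives $F_{2j+2}(0,0)=Mu_{j,0}^\delta\,g(a_j(0))$. Also
$F_0=0$, and $F_t=0$ for odd $t$ because of the factor $E_{t-1}$. Now apply
Lemma~\ref{lem:shift} with $r=7$ and $k=2$. The remaining case $n=0$ is
trivial.
\end{proof}

\begin{theorem}[Undecidability for depth]\label{thm:depth}
For formulas $A,B$ of order at most~3 over 18 fixed atoms:
\begin{enumerate}
\item the problem whether $d_n(A)=d_n(B)$ for all $n$ is $\Pi^0_1$-complete;
\item the problem whether $d_n(A)=d_n(B)$ for all large $n$ is
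$\Sigma^0_2$-complete.
\end{enumerate}
The same holds with $e$ in place of $d$.
\end{theorem}
\begin{proof}
The upper bounds were noted after Lemma~\ref{lem:count}. Consider a
deterministic Turing machine that starts on a blank tape at cell $0$, runs
forever, and enumerates a given recursively enumerable set. Whenever it
finds a new element, and only then, it returns to cell $0$ and passes
through a special signalling state.

Such a machine is a cellular automaton in the usual way. The state of a cell
records its tape symbol and, if the head is there, the state of the machine.
We number the states so that $0$ is a blank cell without the head, and $1$
is a blank cell with the head in its initial state. Let $g$ be $1$ on the
cells that carry the signalling state, and $0$ on all others.

The formulas of Proposition~\ref{prop:ca} then satisfy $d_n(A)=d_n(B)$ for
all $n$ iff the enumerated set is empty, and for all large $n$ iff it is
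finite. These two properties of recursively enumerable sets are
$\Pi^0_1$-complete and $\Sigma^0_2$-complete, respectively.
\end{proof}

\begin{corollary}\label{cor:depth}
For formulas of order at most~3, it is undecidable whether there is a
depth-preserving bijection between their proofs. No computable function of
$A$ and $B$ bounds the least $n$ with $d_n(A)\ne d_n(B)$ whenever such an
$n$ exists.
\end{corollary}
\begin{proof}
The bijection exists iff all the $d_n$ agree, and a computable bound would
decide whether they do.
\end{proof}

\section{Comparison by size}\label{sec:size}

The preceding construction relies on the fact that all premises of an
alternative receive the same bound on their depth. A bound on size is
divided among the premises, and a different method is needed. We will use
only proofs that consist of one long branch with variables attached to it.

\subsection{Weighted counter automata}

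\begin{definition}
A \emph{weighted counter automaton} with counters $m=(m_1,\ldots,m_k)$ has
finitely many states, among them an initial state and some final states. It
has finitely many transitions $(p,w,v,q)$, where $p,q$ are states,
$w\in\ZZ[m]$ and $v\in\ZZ^k$. A path starts in the initial state with
$m=\vec0$. A transition $(p,w,v,q)$ taken at $(p,m)$ has weight $w(m)$ and
leads to $(q,m+v)$. The counters may become negative. The weight of a path
is the product of the weights of its steps. We write $W_n$ for the sum of
the weights of the paths of length $n$ that end in a final state.
\end{definition}

\begin{lemma}[Representation of automata]\label{lem:wca}
Given a weighted counter automaton, one can compute in elementary time an
integer $L\ge1$ and formulas $A,B$ of order at most~3 such that
\[
s_{Ln+1}(A)-s_{Ln+1}(B)=W_n\qquad(n\ge0),
\]
and neither formula has a proof of any other size.
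\end{lemma}
\begin{proof}
Replacing each counter by a difference of two counters, we may assume that
all vectors $v$ are in $\NN^k$. Splitting transitions into parallel copies,
we may assume that each weight has the form
$\varepsilon\,m_{l_1}\cdots m_{l_r}$ with $\varepsilon=\pm1$. Let $L$ exceed
all the degrees $r$.

The atoms are $o$, $c_1,\ldots,c_k$, and $p^+,p^-$ for each state $p$. The
context $\Gamma$ has one declaration of type $o$, and one of type $q^+$ for
each final state $q$. For each transition
$(p,\varepsilon\,m_{l_1}\cdots m_{l_r},v,q)$ and each sign $\eta$, it has a
declaration of type
\[
c_{l_1}\impl\cdots\impl c_{l_r}\impl
\underbrace{o\impl\cdots\impl o}_{L-1-r}\impl
(\vec c^{\,v}\impl q^{\eta})\impl p^{\varepsilon\eta}.
\]
Let $\Gamma_m$ extend $\Gamma$ by $m_l$ declarations of type $c_l$, for each
$l$. In this context, $o$ has one proof and $c_l$ has $m_l$ proofs, all of
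size one. The last premise of the displayed alternative is
$\seq{\Gamma_{m+v}}{q^\eta}$.

Let $p$ be the initial state. By induction, a proof of $\seq\Gamma{p^\pm}$
consists of a path to a final state whose signs $\varepsilon$ multiply to
$\pm1$, together with a choice of a variable for each argument $c_l$ along
the way. The number of these choices is the absolute value of the weight of
the path. If the path has length $n$, the proof has size $Ln+1$. Take for
$A$ and $B$ the formulas $\seq\Gamma{p^+}$ and $\seq\Gamma{p^-}$.
\end{proof}

\subsection{Inequality at every size}

We reduce from Hilbert's tenth problem. An automaton can guess a candidate
solution, but $W_n$ adds up the contributions of all candidates, and a true
solution has to prevail in this sum. For this we use the imaginary part of
$\prod_\tau(1+i\sqrt K/\tau)$, divided by $\sqrt K$. This is a polynomial in
$K$. It stays bounded as the product gets longer if $K\ge1$, and it is a
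harmonic sum if $K=0$.

\begin{theorem}[Undecidability for size]\label{thm:size}
For formulas $A,B$ of order at most~3, the problem whether
$s_n(A)\le s_n(B)$ for all $n$ is $\Pi^0_1$-complete. The problem whether
this holds for all large $n$ is undecidable.
\end{theorem}
\begin{proof}
By the theorem of Davis, Putnam, Robinson and Matiyasevich
\cite{Matiyasevich}, solvability of polynomial equations in $\NN$ is
$\Sigma^0_1$-complete. By naming intermediate results, we may assume that
the unknowns are $\xi=(x_1,\ldots,x_a,y_1,\ldots,y_b)$ with $a\ge1$, and
that the equations are
\[
y_l=\pi_l(x)\quad(1\le l\le b),\qquad \ell_i(\xi)=0\quad(1\le i\le c),
\]
where each $\pi_l$ is a product of two of the $x$'s and each $\ell_i$ is
affine with integer coefficients. Call $\xi\in\NN^{a+b}$ \emph{admissible}
if $y_l\le\pi_l(x)$ for all $l$, and put
\[
K(\xi)=\sum_l\bigl(\pi_l(x)-y_l\bigr)+\sum_i\ell_i(\xi)^2 .
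\]
For admissible $\xi$, $K(\xi)$ is a natural number, and it is zero iff $\xi$
is a solution. Write $|\xi|$ for the sum of the coordinates. Since $K$ has
degree at most two, we can compute an integer $C\ge1$ with
$K(\xi)\le C(|\xi|+1)^2$ on $\NN^{a+b}$. Put $D=(a+b)\,2^{C+1}$.

\smallskip\noindent\emph{The automaton.}
The counters are the coordinates of $\xi$ and a clock $t$. We write $\tau$
for $t+1$. The initial state has two transitions, which change no counter:
one of weight $1$ to $\st{guess}$, and one of weight $-1$ to $\st{bound}$.
The other transitions are listed below. Each of them also increments $t$.
The final states are $\st{im}$ and $\st{bound}$.
\[
\begin{array}{llll}
\text{from}&\text{to}&\text{weight}&\text{effect on }\xi\\\hline
\st{guess}&\st{guess}&1&\text{increment }x_i\quad(1\le i\le a)\\
\st{guess}&\st{guess}&\pi_l(x)-y_l&\text{increment }y_l\quad(1\le l\le b)\\
\st{guess}&\st{re}&1&\text{none}\\
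\st{re}&\st{re}&D\tau^2&\text{none}\\
\st{re}&\st{im}&D\tau&\text{none}\\
\st{im}&\st{im}&D\tau^2&\text{none}\\
\st{im}&\st{re}&-D\tau K(\xi)&\text{none}\\
\st{bound}&\st{bound}&D\tau^2&\text{none}
\end{array}
\]
After the initial transition, the steps of a path are numbered
$\tau=1,2,\ldots$ We \emph{normalise} weights by dividing the weight of step
$\tau$ by $D\tau^2$. Let $X_n$ be the total normalised weight of the paths
of $n$ steps from $\st{guess}$ to $\st{im}$. Then
\begin{equation}\label{eq:W}
W_0=0,\qquad W_{n+1}=D^n(n!)^2\,(X_n-1).
\end{equation}

\smallskip\noindent\emph{Guessing.}
Let $\mu(\xi)$ be the total normalised weight of the paths that loop in
$\st{guess}$ until they reach $\xi$, and then move to $\st{re}$. They have
$|\xi|+1$ steps. A step from an admissible point to an inadmissible one
increments some $y_l$ when $y_l=\pi_l(x)$, so its weight is zero. All
guessing steps from admissible points have nonnegative weight. Every
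admissible point is reached with positive weight by incrementing the $x$'s
first. Hence $\mu(\xi)>0$ if $\xi$ is admissible, and $\mu(\xi)=0$
otherwise.

Before step $\tau$, every coordinate is less than $\tau$. At an admissible
point, the normalised weights of the $a+b$ loops therefore add up to at most
$(a+b)/D=2^{-C-1}$. The move to $\st{re}$ obeys the same bound. Thus
\begin{equation}\label{eq:mu}
\sum_{|\xi|=j}\mu(\xi)\le2^{-(C+1)(j+1)}.
\end{equation}

\smallskip\noindent\emph{Testing.}
Fix an admissible $\xi$, and put $j=|\xi|$ and $K=K(\xi)$. Start in
$\st{re}$ after step $j+1$. Let $\alpha_n$ and $\beta_n=\beta_n(\xi)$ be the
total normalised weights of the continuations that are in $\st{re}$ and in
$\st{im}$, respectively, after step $n$. Then $\alpha_{j+1}=1$,
$\beta_{j+1}=0$, and
\[
\alpha_\tau=\alpha_{\tau-1}-\frac K\tau\,\beta_{\tau-1},\qquad
\beta_\tau=\beta_{\tau-1}+\frac1\tau\,\alpha_{\tau-1}\qquad(\tau\ge j+2).
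\]
If $K=0$, then $\beta_n=\sum_{\tau=j+2}^n1/\tau$, which is nonnegative and
tends to infinity. If $K\ge1$, we use the identity
\[
\alpha_\tau^2+K\beta_\tau^2
=\Bigl(1+\frac K{\tau^2}\Bigr)\bigl(\alpha_{\tau-1}^2+K\beta_{\tau-1}^2\bigr).
\]
Since $\sum_{\tau\ge j+2}\tau^{-2}\le1/(j+1)$, it gives
\begin{equation}\label{eq:beta}
\beta_n^2\le\prod_{\tau=j+2}^n\Bigl(1+\frac K{\tau^2}\Bigr)
\le\exp\Bigl(\frac K{j+1}\Bigr)\le4^{C(j+1)}.
\end{equation}

\smallskip\noindent\emph{Summing.}
We have $X_n=\sum\mu(\xi)\beta_n(\xi)$, where $\xi$ ranges over the
admissible points with $|\xi|<n$. By \eqref{eq:mu} and \eqref{eq:beta}, the
points that are not solutions contribute, in absolute value, at most
\[
\sum_{j<n}2^{-(C+1)(j+1)}\,2^{C(j+1)}<1 .
\]
If the equations have no solution, then $X_n<1$ for all $n$, and so
$W_n\le0$ for all $n$ by \eqref{eq:W}. If they have a solution, its
contribution tends to infinity and those of the other solutions are
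nonnegative. Then $W_n>0$ for all large $n$.

Let $A,B$ be given by Lemma~\ref{lem:wca}. In the first case,
$s_n(A)\le s_n(B)$ for all $n$. In the second, this fails for infinitely
many $n$. Both claims follow.
\end{proof}

\subsection{Equality at every size}

A \emph{vector addition system with states} (VASS) has finitely many states,
counters with values in $\NN$, and rules $p\xrightarrow{+i}q$ and
$p\xrightarrow{-i}q$. These increment and decrement counter $i$, and a
decrement requires the counter to be positive. The reachability problem asks
whether there is a run from $(q_0,\vec0)$ to $(q_f,\vec0)$, for given states
$q_0,q_f$. It is Ackermann-hard, and in particular not primitive recursive
\cite{CO,Leroux}.

\begin{theorem}\label{thm:ack}
For formulas $A,B$ of order at most~3, the problem whether $s_n(A)=s_n(B)$
for all $n$ is Ackermann-hard.
\end{theorem}
\begin{proof}
Given a VASS, we build a weighted counter automaton with the same states,
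with initial state $q_0$ and final state $q_f$. Let $\mathbf e_i$ be the
$i$-th unit vector. A rule $p\xrightarrow{+i}q$ becomes the two transitions
$(p,1,\mathbf e_i,q)$ and $(p,-1,\vec0,q)$. A rule $p\xrightarrow{-i}q$
becomes the transition $(p,m_i,-\mathbf e_i,q)$. Define operators on
$\ZZ[m]$ by
\[
(O_{+i}\varphi)(m)=\varphi(m+\mathbf e_i)-\varphi(m),\qquad
(O_{-i}\varphi)(m)=m_i\,\varphi(m-\mathbf e_i).
\]
Consider a sequence of consecutive rules from $q_0$ to $q_f$, with labels
$\rho_1,\ldots,\rho_n$. The paths of the automaton that arise from it have
total weight $(O_{\rho_1}\cdots O_{\rho_n}1)(\vec0)$.

For $u\in\NN^k$, let $\varphi_u=\prod_im_i(m_i-1)\cdots(m_i-u_i+1)$. The
classical identities for falling factorials \cite{RKO} read
\[
O_{-i}\,\varphi_u=\varphi_{u+\mathbf e_i},\qquad
O_{+i}\,\varphi_u=
\begin{cases}u_i\,\varphi_{u-\mathbf e_i}&\text{if }u_i>0,\\
0&\text{if }u_i=0.\end{cases}
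\]
Furthermore $\varphi_{\vec0}=1$, and $\varphi_u(\vec0)=0$ for $u\ne\vec0$.
Applying the operators from right to left thus executes the rules backwards
from $(q_f,\vec0)$. The total weight is positive if the sequence is a run
from $(q_0,\vec0)$ to $(q_f,\vec0)$, and zero otherwise. So all the $W_n$
vanish iff there is no such run. Apply Lemma~\ref{lem:wca}.
\end{proof}

\section{Comparison by isomorphism}\label{sec:iso}

We now compare solution spaces as trees. Variables, types and abstractions
are forgotten, but alternatives with different head variables remain
different branches.

\begin{definition}
Any two sequents are related by $\simeq_0$. We put
$\sigma\simeq_{n+1}\sigma'$ if there is an arity-preserving bijection
$y\mapsto y'$ between their alternatives such that
$\sigma_{y,j}\simeq_n\sigma'_{y',j}$ for all $y$ and $j$. The solution
spaces of $\sigma$ and $\sigma'$ are \emph{isomorphic}, written
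$\sigma\simeq\sigma'$, if $\sigma\simeq_n\sigma'$ for all $n$.
\end{definition}

The $\simeq_n$ form a decreasing chain of equivalence relations. There are
only finitely many bijections between two given sets of alternatives. So if
$\sigma\simeq\sigma'$, one bijection works for all $n$, and an isomorphism
of the whole trees is obtained by corecursion. By Lemma~\ref{lem:count},
isomorphic spaces have the same numbers $d_n$, $e_n$ and $s_n$. The two
spaces of Example~\ref{ex:two} are not isomorphic.

\subsection{A bound on the depth of observation}

The next proof adapts Rackoff's induction on the number of counters
\cite{Rackoff}. What matters here is whether certain sums of multiplicities
are equal, so our induction is on the dimension of a space of linear forms.

\begin{lemma}[Finite observation]\label{lem:bound}
For formulas $A,B$ of total length $N$, one can compute a number
$H\le2^{2^{O(N\log N)}}$ such that $A\simeq_HB$ implies $A\simeq B$.
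\end{lemma}
\begin{proof}
Let $A_1,\ldots,A_k$ be the subformulas of $A$ and $B$, so $k\le N$. Up to
the names and order of its variables, a sequent of either search is a pair
$(p,m)$, where $p$ is the goal and $m\in\NN^k$ lists the multiplicities of
the $A_i$ in the context. Let $A_i$ have target $p_i$ and $a_i$ arguments.
Let its $j$-th argument have target $q_{i,j}$, and let $v_{i,j}\in\NN^k$
list the multiplicities of the arguments of that argument. For every $i$
with $p_i=p$, the sequent $(p,m)$ has $m_i$ alternatives \emph{of kind} $i$.
Their premises are $(q_{i,j},m+v_{i,j})$ for $1\le j\le a_i$.

A \emph{position} is a triple $(p,p',x)$ with $x=(m,m')\in\NN^{2k}$. It
stands for the pair of sequents $(p,m)$ and $(p',m')$. A \emph{matching} at
this position is a partition of the disjoint union
$\{i:p_i=p\}\sqcup\{i':p_{i'}=p'\}$ into blocks $I\sqcup I'$ such that
$a_i=a_{i'}$ for all $i\in I$ and $i'\in I'$. One side of a block may be
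empty. Each block contributes to the matching the \emph{form}
\[
\ell(x)=\sum_{i\in I}m_i-\sum_{i'\in I'}m'_{i'}
\]
and the \emph{successors} $(q_{i,j},q_{i',j},x+(v_{i,j},v_{i',j}))$, for
$i\in I$, $i'\in I'$ and $1\le j\le a_i$. All these forms belong to the set
$\mathcal L$ of the $9^k$ linear forms with coefficients in $\{-1,0,1\}$.
Passing to a successor changes the value of a form in $\mathcal L$ by at
most $2N$.

Let $V$ be a vector space of linear forms on $\QQ^{2k}$. Let $R^V_0$ be the
set of all positions. Let $R^V_{n+1}$ be the set of positions $(p,p',x)$
that have a matching whose forms all belong to $V$ and vanish at $x$, and
whose successors all belong to $R^V_n$. These sets decrease with $n$, and
once two consecutive ones agree, the chain is constant. Put
$R^V_\infty=\bigcap_nR^V_n$.

If $V$ is the space of all forms, then $R^V_n$ is $\simeq_n$, by induction
on $n$. Indeed, a matching whose forms vanish gives a bijection between the
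alternatives, block by block. Conversely, suppose that a bijection witnesses
$\simeq_{n+1}$. Put two kinds, from either side, in the same block if they
have the same arity and their corresponding premises are related by
$\simeq_n$. This makes sense also for kinds of multiplicity zero. The
bijection respects the blocks, so their forms vanish.

The following facts hold by induction on $n$.
\begin{itemize}
\item[(i)] If $V'\subseteq V$, then $R^{V'}_n\subseteq R^V_n$.
\item[(ii)] Whether $(p,p',x)\in R^V_n$ depends only on $p$, $p'$ and the
values at $x$ of the forms in $V$. We call these data the \emph{$V$-class}
of the position.
\item[(iii)] Let $V'\subseteq V$, and suppose that $|\ell(x)|>2Nn$ for all
$\ell\in(\mathcal L\cap V)\setminus V'$. Then $(p,p',x)\in R^V_n$ implies
$(p,p',x)\in R^{V'}_n$.
\end{itemize}
For the inductive step of (iii), note that the forms of a witnessing
matching vanish at $x$ and therefore lie in $V'$. Its successors satisfy the
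hypothesis with $n-1$ in place of $n$.

Define $h_{-1}=0$ and
\[
h_r=h_{r-1}+k^2\bigl(9^k(4Nh_{r-1}+1)\bigr)^r\qquad(r\ge0).
\]
We prove by induction on $r\ge0$ that $\dim V\le r$ implies
$R^V_{h_r}=R^V_\infty$. Take a position
$(p,p',x)\in R^V_{h_{r-1}}\setminus R^V_\infty$. Let $V'$ be spanned by the
forms $\ell\in\mathcal L\cap V$ with $|\ell(x)|\le2Nh_{r-1}$. By (iii), the
position is in $R^{V'}_{h_{r-1}}$. If $V'\ne V$, then $r\ge1$ and
$\dim V'\le r-1$. The induction hypothesis and (i) would then put the
position in $R^{V'}_\infty\subseteq R^V_\infty$, a contradiction. So $V'=V$.

The $V$-class of the position is therefore determined by $p$, $p'$, and a
list of $r$ forms from $\mathcal L$ with their values, which are integers of
absolute value at most $2Nh_{r-1}$. (Pad the list with the zero form if
needed.) Hence $R^V_{h_{r-1}}\setminus R^V_\infty$ meets at most
$h_r-h_{r-1}$ classes. By (ii), each strict step of the chain after
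$h_{r-1}$ removes at least one of them. So the chain is constant from $h_r$
on.

Take $H=h_{2k}$. With $c=10Nk^29^k$, we have $h_0=k^2$ and
$h_r\le(c\,h_{r-1})^r$ for $r\ge1$. Thus
\[
\frac{\log h_r}{r!}\le\frac{\log h_{r-1}}{(r-1)!}+\frac{\log c}{(r-1)!},
\]
and summing over $r$ gives $\log H\le(2k)!\cdot O(N)=2^{O(N\log N)}$.
\end{proof}

\subsection{The complexity of isomorphism}

An \emph{alternating VASS} is a VASS with additional rules
$q\to q'\wedge q''$ and a target state $q_f$. Its \emph{winning}
configurations are defined inductively. Every $(q_f,u)$ is winning. A
configuration $(q,u)$ is winning if an increment or a decrement leads from
it to a winning configuration, or if there is a rule $q\to q'\wedge q''$
such that $(q',u)$ and $(q'',u)$ are both winning. Courtois and Schmitz
\cite{CS} proved that it is \twoexp-complete to decide whether a given
$(q_0,\vec0)$ is winning. (The restriction to unit updates is harmless: an
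update written in binary can be replaced by a loop, driven by a binary
counter whose bits and their complements are kept in further counters.)

\begin{theorem}[Isomorphism]\label{thm:iso}
The problem whether two formulas have isomorphic solution spaces is
\twoexp-complete. The lower bound holds for formulas of order at most~3.
\end{theorem}
\begin{proof}
For the upper bound, decide $A\simeq_HB$ with $H$ from
Lemma~\ref{lem:bound}, by tabulating the relations $\simeq_n$ through
matchings. Only positions with coordinates at most $N(H+1)$ are needed.
There are doubly exponentially many of them, and each has at most
$(2k)^{2k}$ matchings.

For the lower bound, we describe an alternating VASS by a finite network of
\emph{gates}, which may have cycles. Each gate $g$ has two atoms $g^L$ and
$g^R$. There is a \emph{counter gate} $c_i$ for each counter $i$, and it
contributes no declaration to the context $\Gamma$. The other gates
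contribute one declaration of each of the following types.
\[
\begin{array}{ll}
\text{gate }g&\text{types}\\\hline
\top&g^L\\[2pt]
g_1\vee\cdots\vee g_r&
 g_1^L\impl\cdots\impl g_r^L\impl g^L,\qquad
 g_1^R\impl\cdots\impl g_r^R\impl g^R\\[2pt]
g_1\wedge g_2&
 g_1^L\impl g_2^L\impl g^L,\qquad g_1^R\impl g_2^R\impl g^L,\\
&g_1^L\impl g_2^R\impl g^R,\qquad g_1^R\impl g_2^L\impl g^R\\[2pt]
\tuple{+i}g_1&
 (c_i^L\impl g_1^L)\impl g^L,\qquad(c_i^L\impl g_1^R)\impl g^R\\[2pt]
\tuple{-i}g_1&
 (c_i^R\impl g_1^L)\impl g^L,\qquad(c_i^R\impl g_1^R)\impl g^R
\end{array}
\]
The conjunction gate is the familiar device of defender's forcing
\cite{JancarSrba}.

Let $\Delta$ extend $\Gamma$ by declarations of counter atoms. Let
$u_i(\Delta)$ be the multiplicity of $c_i^L$ in $\Delta$ minus that of
$c_i^R$. Say that $g$ \emph{holds} at $(\Delta,n)$ if
$(\seq\Delta{g^L})\not\simeq_n(\seq\Delta{g^R})$. No gate holds at
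$(\Delta,0)$. At $(\Delta,n+1)$:
\begin{itemize}
\item $\top$ holds, and $c_i$ holds iff $u_i(\Delta)\ne0$;
\item $g_1\vee\cdots\vee g_r$ holds iff some $g_j$ holds at $(\Delta,n)$;
\item $g_1\wedge g_2$ holds iff both $g_1$ and $g_2$ hold at $(\Delta,n)$;
\item $\tuple{\pm i}g_1$ holds iff $g_1$ holds at $(\Delta',n)$, where
$\Delta'$ has one more declaration of $c_i^L$, respectively $c_i^R$, so that
$u_i$ changes by $\pm1$.
\end{itemize}
Only conjunction needs an argument. There are two bijections between the
alternatives. One of them works iff $g_1$ does not hold at $(\Delta,n)$, and
the other iff $g_2$ does not.

Now give each state $q$ a gate, also written $q$. The gate $q_f$ is $\top$.
Any other gate $q$ is a disjunction with one input for each rule that leaves
$q$. This input is $\tuple{+i}q'$ for $q\xrightarrow{+i}q'$, it is
$c_i\wedge\tuple{-i}q'$ for $q\xrightarrow{-i}q'$, and it is $q'\wedge q''$
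for $q\to q'\wedge q''$.

Suppose $u(\Delta)\ge\vec0$. Then $u_i(\Delta)\ne0$ says that counter $i$
may be decremented. Hence $q$ holds at $(\Delta,n)$ for some $n$ iff
$(q,u(\Delta))$ is winning. One direction is by induction on $n$, and the
other by induction on the definition of winning. In particular,
$(q_0,\vec0)$ is winning iff the formulas $\seq\Gamma{q_0^L}$ and
$\seq\Gamma{q_0^R}$ have non-isomorphic solution spaces. They have order at
most~3 and are computed in polynomial time, and \twoexp\ is closed under
complement.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We compared solution spaces of implicational formulas by depth, by size and
by isomorphism. If two search trees differ, an observation of doubly
exponential depth shows it (Lemma~\ref{lem:bound}). If their numbers of
proofs differ at some depth, no computable depth of observation is
guaranteed to show it (Corollary~\ref{cor:depth}). A similar contrast is
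known for context-free processes, where bisimilarity is decidable \cite{CHS}
and language equivalence is not.

The closest earlier work is that on representing and counting inhabitants.
Besides the coinductive approach \cite{EMP13,EMP19} and the algorithm of
Ben-Yelles \cite{BenYelles,Hindley}, it includes the grammars of Takahashi,
Akama and Hirokawa \cite{TAH} and the counting procedure of David and Zaionc
\cite{DZ}, which also covers other connectives. Emptiness and finiteness
depend only on which formulas occur in a context. Our problems depend on how
often they occur, which is the information that co-contraction keeps.
Undecidable problems about simple types are known, notably
lambda-definability \cite{Loader}, but there the input includes an element
of a finite model in which terms are evaluated. We know of no earlier
undecidability result for comparing numbers of proofs of propositional
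implicational formulas.

On the algebraic side, Proposition~\ref{prop:horn} is an instance of the
zeroness problem for polynomial automata \cite{BDSW}. The proof of
Proposition~\ref{prop:ca} shows that decidability is lost once the registers
hold polynomials in two variables and shifts of these variables are allowed.
Pogudin, Scanlon and Wibmer \cite{PSW} prove undecidability results for the
solvability of difference equations in sequences. There one asks whether a
solution exists, whereas a shift system has exactly one solution, given by
polynomials. For size, the Horn case gives algebraic power series, whose
equality is decidable; see \cite{BCNSW}. Inequality in the Horn case already
contains the positivity problem for linear recurrence sequences \cite{OW},
by Lemma~\ref{lem:wca} without counters. We therefore make no claim that
order~3 is optimal in Theorem~\ref{thm:size}.

The main problem left open is whether equality of the numbers of proofs at
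every size is decidable. By Theorem~\ref{thm:ack}, an algorithm for it would
also solve reachability in vector addition systems. Two further questions
are whether equality at every depth is decidable for formulas over a single
atom, and whether it is decidable if one search tree embeds into another.

\end{document}
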